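\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\what}{\widehat}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{On the Exact Limits of Sampling and Perturbation for Private Analysis of Encrypted Distributed Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the release of statistics from a vertically partitioned database of $n$ records over an alphabet of size $K$. The curators sample the records and encrypt them with one-time pads, an untrusted server perturbs the ciphertexts, and a researcher holding the keys estimates the joint empirical distribution under $\epsilon$-differential privacy. For this system, Lin, Wang and Rane used Post Randomization (PRAM) and proved an $\ell_2$ error bound of about $2K/\sqrt{n(e^\epsilon-1)}$. We change only the server's perturbation, so that it overwrites a secret, random number of the samples. We prove a privacy theorem for every distribution of that number, which contains the earlier privacy theorem as the binomial case. A truncated binomial distribution gives mean squared error $(1+o(1))(K-1)/(n(e^\epsilon-1))$ while overwriting a vanishing fraction of the sample. We then prove that no sampling rule, server or estimator can improve on this value, including its constant. Both statements hold uniformly when $e^\epsilon-1\le K$ and $n(e^\epsilon-1)/K^2\to\infty$. In the same range, uniform sampling followed by independent perturbation through any channel, including the optimal locally private ones, has a mean squared error that is asymptotically at least $4-(e^\epsilon-1)/K$ times larger.
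\end{abstract}

\section{Introduction}

Information about one person is rarely kept in one place. A tax office knows her income, a university knows her education, and a hospital knows her medical history. Many questions of public interest concern the relations among such attributes, and can be answered only by joining tables whose owners may not show them to one another. The answers must also be safe to disclose, since accurate statistics can expose the individuals behind them.

For a concrete case, suppose that Alice and Bob hold different columns of a table of $n$ respondents, and that a researcher wants the joint empirical distribution of these columns. Lin, Wang and Rane~\cite{LWR} proposed a very light system for this task. Alice and Bob sample the same $m$ rows and encrypt their entries with one-time pads. A server joins the ciphertexts and applies Post Randomization (PRAM)~\cite{PRAM}, a form of randomized response~\cite{Warner}, to each row independently. The researcher then decrypts. The server learns nothing, and the respondents enjoy differential privacy~\cite{DMNS} against the researcher.

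The analysis in~\cite{LWR} has two parts. Let $K$ be the size of the joint alphabet and $\gamma$ the likelihood ratio of the PRAM matrix. The first part (Theorem~III.2 there) states that the privacy level satisfies $e^\epsilon=1+m(\gamma-1)/n$. The second (Theorem~III.4 there) bounds the expected $\ell_2$ error by $(c\sqrt K+1)/\sqrt m$, where $c=1+K/(\gamma-1)$. With $\lambda:=e^\epsilon-1$ and the best $m$, this bound is
\begin{equation}\label{eqn:old}
2\sqrt{\frac{(1+\sqrt K)K^{3/2}}{n\lambda}}>\frac{2K}{\sqrt{n\lambda}} .
\end{equation}

Each ingredient of this system has since been understood precisely. Balle, Barthe and Gaboardi~\cite{BBG} gave tight amplification bounds for sampling followed by a general private mechanism. Kairouz, Bonawitz and Ramage~\cite{KBR} computed the mean squared error of randomized response. Optimal locally private channels were found by Ye and Barg~\cite{YB}, and exact finite-sample expressions for estimating empirical frequencies are given by Pan~\cite{Pan}. Combining these tools lowers the mean squared error of the system to about $4(K-1)/(n\lambda)$ when $\lambda$ is small compared with $K$. We will see that no choice of channel goes further. Shuffling gives large gains under approximate privacy~\cite{BBGN,FMT}, but for independently randomized single messages it gives none under pure privacy~\cite{BC}.

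In this work we pass this barrier and determine the best possible error of the architecture. The example that makes the privacy theorem of~\cite{LWR} tight is an extremely unlikely output, in which nearly every sample has been changed. Independent perturbation can protect such an output only by adding noise to typical outputs as well. Our server instead draws the number of overwritten samples from a distribution with a small mean and a long tail, and keeps that number secret. We obtain the following results.
\begin{enumerate}
\item A privacy theorem for an arbitrary distribution of this number (Theorem~\ref{thm:privacy}). Its binomial case is the privacy theorem of~\cite{LWR}.
\item An unbiased estimator with mean squared error at most $(1+o(1))(K-1)/(n\lambda)$ (Theorem~\ref{thm:utility} and Corollary~\ref{cor:optimal}). Asymptotically, this improves the $\ell_2$ bound~\eqref{eqn:old} by a factor of more than $2\sqrt K$. It improves the mean squared error of the best independent perturbation by the factor $4-\lambda/K$ (Theorem~\ref{thm:memoryless}).
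\item A matching lower bound for every server, however it correlates, compresses or combines the ciphertexts (Theorem~\ref{thm:converse}). For unbiased estimators the lower bound is exactly $(K-1)/(n\lambda)$, for all $n$, $K$ and $\epsilon$.
\end{enumerate}

The closest mechanism known to us is due to Murakami, Sei and Eriguchi~\cite{MSE}. They obtain pure privacy from sampling together with a geometric number of dummy records of each value, and the leading term of their error does not grow with $K$. Their shuffler uses a public key to encrypt dummy values of its own choosing. A server that sees only one-time-pad ciphertexts cannot do this, and our lower bound shows that it must pay the factor $K-1$. Protocols with several messages per respondent, such as~\cite{GKM}, also lie outside our model and achieve better rates. Uniform dummy records appear in~\cite{Wang20} under approximate privacy. Zheng et al.~\cite{JRR} correlate binary randomized responses within secret pairs. Cheu and Nayak~\cite{CN} use randomized response on one sampled record to produce a private sample.

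Our proofs borrow several ideas. Viewing randomized response as replacement by a uniform symbol, behind which a target record can hide, comes from the blanket and clone arguments of~\cite{BBGN,FMT}. Lower bounds for private estimation through the trace of the Fisher information and the van Trees inequality~\cite{GL} were developed for local privacy by Barnes, Chen and \"Ozg\"ur~\cite{BCO}. There the information can be bounded one respondent at a time, which is not possible for a server that acts on all samples jointly. We handle this with a Fourier-analytic consequence of privacy and an interpolation argument. The latter is in the spirit of the interpolation and side-observation methods used for spin systems~\cite{GT,Montanari}.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:system} describes the mechanism, analyzes its privacy and utility, and proves the two lower bounds. Section~\ref{sec:numerical} evaluates the formulas at the parameters used in~\cite{LWR}. Section~\ref{sec:discussion} reviews the results, their scope and their implementation.

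\section{Problem Formulation}\label{sec:problem}

We describe the setting for two curators. Nothing changes if there are more, since only the joint alphabet enters the analysis.

\subsection{Type and Vector Notation}

The alphabets $\calX$ and $\calY$ of Alice and Bob are finite abelian groups. We write
\[
G:=\calX\times\calY,\qquad K:=|G|\ge2,\qquad d:=K-1 .
\]
Real functions on $G$ are treated as vectors, with the standard inner product and the $\ell_2$ norm $\|\cdot\|$. The point mass at $a$ is $\delta_a$, the uniform distribution is $u$, and $H$ is the $d$-dimensional space of vectors whose entries sum to zero. The \emph{type} of a sequence $z^n\in G^n$ is $T_{z^n}:=\frac1n\sum_k\delta_{z_k}$.

For a character $\chi$ of $G$, let $\what f(\chi):=\sum_af(a)\chi(a)$. The same notation is used on $G^m$, whose characters are tuples $\chi=(\chi_1,\ldots,\chi_m)$. We let $|\chi|$ denote the number of nontrivial components of such a tuple.

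\subsection{System Framework}

{\bf Database Model:} Respondent $k$ has the record $Z_k=(X_k,Y_k)\in G$, of which Alice holds $X_k$ and Bob holds $Y_k$. There are $n\ge2$ respondents, and $T:=T_{Z^n}$ is the quantity to be estimated.

{\bf Data Processing and Release:} The curators choose distinct locations $I=(I_1,\ldots,I_m)$, independently of the data, and set $S_i:=Z_{I_i}$. The distribution of $I$ is arbitrary, and $m$ may be random. By \emph{uniform sampling} we mean that $m\ge1$ is fixed and $I$ is uniform over all sequences of $m$ distinct locations. Each curator adds an independent uniform pad to its own components. The server therefore receives
\[
C=S+V\in G^m,
\]
where the combined key $V$ is uniform on $G^m$. It produces an output $O$, in any finite set, by an arbitrary randomized map of $C$. In the lower bound we even allow this map to depend on $I$.

{\bf Statistical Recovery:} The researcher's view is $\Omega:=(O,V)$, from which she computes an estimate $\what T\in\mathbb R^G$.

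We call any system of this form a \emph{padded system}. The system of~\cite{LWR} is one example.

\subsection{Privacy and Utility Conditions}

{\bf Privacy against the Server:} In every padded system $(C,I)$ is independent of the database, so the server learns nothing about it.

{\bf Respondent Privacy:} We use pure differential privacy with respect to the replacement of one record.

\begin{definition}[\cite{DMNS}]
A padded system is $\epsilon$-differentially private if $\Pr[\Omega=\omega\mid z^n]\le e^\epsilon\Pr[\Omega=\omega\mid\dot z^n]$ for all $\omega$ and all databases $z^n,\dot z^n$ that differ in one record.
\end{definition}

Throughout, $\epsilon>0$ and
\begin{equation}\label{eqn:theta}
\lambda:=e^\epsilon-1,\qquad\theta:=\frac{\lambda}{\lambda+K},\qquad\text{so that}\quad\frac{1-\theta}{K\theta}=\frac1\lambda .
\end{equation}

{\bf Utility for Authorized Researchers:} Our main measure is the worst-case mean squared error
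\[
\calE:=\max_{z^n}E\big[\|\what T-T\|^2\,\big|\,Z^n=z^n\big].
\]
We write $\calE_1$ for the same quantity without the square, which is the measure used in~\cite{LWR}. By Jensen's inequality, $\calE_1\le\sqrt{\calE}$. An estimator is \emph{unbiased} if its mean is $T$ for every database.

\section{Proposed System and Analysis}\label{sec:system}

Section~\ref{sec:arch} specifies the system, and Sections~\ref{sec:privacy} and~\ref{sec:utility} analyze its privacy and its error. Section~\ref{sec:converse} shows that no padded system does better. Section~\ref{sec:memoryless} shows that independent perturbation does strictly worse.

\subsection{System Architecture}\label{sec:arch}

The public parameters are a sample size $1\le m\le n$ and a distribution $\pi=(\pi_0,\ldots,\pi_m)$ on $\{0,\ldots,m\}$ with mean $\bar r>0$.

{\bf Sampling and Encryption:} The curators use uniform sampling and send $C=S+V$ to the server, exactly as in~\cite{LWR}.

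{\bf Perturbation:} The server draws $R\sim\pi$ and a uniformly random set of $R$ of the $m$ positions. At these positions it sets $O_i=C_i$. At every other position it overwrites the ciphertext with an independent uniform element of $G$. It discloses neither $R$ nor the set.

{\bf Release:} The researcher decrypts $\what Z^m:=O-V$ and outputs
\begin{equation}\label{eqn:estimator}
\what T:=u+\frac m{\bar r}\big(T_{\what Z^m}-u\big).
\end{equation}

PRAM with parameter $\gamma$ keeps each sample independently with probability $1/c=(\gamma-1)/(\gamma-1+K)$ and overwrites it otherwise. It is thus the case $\pi=\mathrm{Binomial}(m,1/c)$, and~\eqref{eqn:estimator} is then the estimator of~\cite{LWR}. We propose instead the distribution $\mathrm{Binomial}(n,\theta)$ conditioned on being at most $m$, that is,
\begin{equation}\label{eqn:pistar}
\pi^*_r\propto\binom nr\Big(\frac\lambda K\Big)^r,\qquad0\le r\le m .
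\end{equation}

\subsection{A Secret Noise Level Enhances Privacy}\label{sec:privacy}

We analyze sampling and perturbation together, without passing through the privacy level of the perturbation alone.

\begin{theorem}\label{thm:privacy}
The proposed system is $\epsilon$-differentially private whenever
\begin{equation}\label{eqn:condition}
K\,r\,\pi_r\le(e^\epsilon-1)(n-r+1)\,\pi_{r-1},\qquad1\le r\le m .
\end{equation}
In particular, it is $\epsilon$-differentially private for $\pi=\pi^*$ and every $m$.
\end{theorem}

\begin{IEEEproof}
Condition on the database, the sampling locations, the kept positions and $V$. Then $\what Z_i=S_i$ at the kept positions, and the other entries of $\what Z^m$ are independent and uniform. This description does not involve $V$. Hence $V$ is uniform and independent of $\what Z^m$ for every database. Since $\Omega=(\what Z^m+V,V)$, it suffices to prove that $\what Z^m$ is private. Given $R=r$, this sequence is a uniformly random arrangement of $r$ records, drawn without replacement, and $m-r$ independent uniform symbols.

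Fix a location $k$ and all records except $Z_k$. For $0\le r\le\min(m,n-1)$, let $Q_r$ be the distribution of a random arrangement of $r$ records drawn from the other $n-1$ and $m-r$ uniform symbols. For $1\le r\le m$ and $z\in G$, let $Q_r^z$ be the distribution of a random arrangement of the symbol $z$, $r-1$ records drawn from the other $n-1$, and $m-r$ uniform symbols. Averaging over $z$ turns $z$ into one more uniform symbol. Therefore
\[
Q_{r-1}=\frac1K\sum_{z\in G}Q_r^z,\qquad\text{and so}\qquad Q_r^z\le KQ_{r-1}\quad\text{pointwise}.
\]
Given $R=r$, record $k$ is among the kept records with probability $r/n$. When $Z_k=z$, the distribution of $\what Z^m$ is thus
\[
P_z=B+\sum_{r=1}^m\pi_r\frac rnQ_r^z,\qquad B:=\sum_{r=0}^{\min(m,n-1)}\pi_r\frac{n-r}nQ_r ,
\]
where $B$ does not depend on $z$. By~\eqref{eqn:condition},
\[
\sum_{r=1}^m\pi_r\frac rnQ_r^z\le\sum_{r=1}^m\frac{Kr\pi_r}nQ_{r-1}\le\lambda\sum_{r=1}^m\pi_{r-1}\frac{n-r+1}nQ_{r-1}\le\lambda B .
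\]
It follows that $P_z\le(1+\lambda)B\le e^\epsilon P_{\dot z}$ for all $z,\dot z$. Finally, $\pi^*$ satisfies~\eqref{eqn:condition} with equality for every $r$.
\end{IEEEproof}

For PRAM we have $Kr\pi_r/\pi_{r-1}=(\gamma-1)(m-r+1)$. The ratio $(m-r+1)/(n-r+1)$ is largest at $r=1$, so~\eqref{eqn:condition} reduces to $e^\epsilon\ge1+m(\gamma-1)/n$. This is the privacy theorem of~\cite{LWR}. When $m<n$, PRAM meets only the first of the $m$ constraints with equality, whereas $\pi^*$ meets all of them. The example of~\cite{LWR} also shows that our value of $\epsilon$ is exact.

\begin{example}
Take $a\ne b$ and the output $\what Z^m=(b,\ldots,b)$. Its probability is $\pi_0K^{-m}$ for the database $(a,\ldots,a)$, and $\pi_0K^{-m}+\pi_1K^{-(m-1)}/n$ for the database $(b,a,\ldots,a)$. The ratio is $1+K\pi_1/(n\pi_0)$, which equals $e^\epsilon$ for $\pi=\pi^*$.
\end{example}

\subsection{Utility Analysis}\label{sec:utility}

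The error has three sources: the sampling, the overwritten entries, and the researcher's ignorance of $R$. All three can be computed exactly.

\begin{theorem}\label{thm:utility}
The estimator~\eqref{eqn:estimator} is unbiased, and for every database
\begin{equation}\label{eqn:mse}
E\|\what T-T\|^2=\frac1{\bar r^2}\left[\frac{E[R(n-R)]}{n-1}\big(1-\|T\|^2\big)+(m-\bar r)\frac dK+\Var(R)\,\|T-u\|^2\right].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $N:=m(T_{\what Z^m}-u)$, so that $\what T=u+N/\bar r$. We have $E[N\mid R]=R(T-u)$, which gives $E\what T=T$. Given $R$, the number of occurrences of $a$ in $\what Z^m$ is the sum of a hypergeometric variable and an independent binomial variable. Their variances are
\[
\frac{R(n-R)}{n-1}T(a)(1-T(a))\qquad\text{and}\qquad(m-R)\frac1K\Big(1-\frac1K\Big).
\]
Summing over $a$ and applying the law of total variance gives~\eqref{eqn:mse}.
\end{IEEEproof}

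Note that $(1-\|T\|^2)+\|T-u\|^2=d/K$. For PRAM, $E[R(n-R)]/(n-1)=m/c-m(m-1)/(c^2(n-1))$, which is at least $\Var(R)$. Hence~\eqref{eqn:mse} is largest at $T=u$, and
\begin{equation}\label{eqn:pram}
\calE\le\frac dK\left(\frac{c^2}m-\frac{m-1}{m(n-1)}\right).
\end{equation}
This is the finite-population form of the variance calculation in~\cite{KBR}. If $\lambda\le K$, the choice $\gamma=K+1$, $m=\lfloor n\lambda/K\rfloor$ is $\epsilon$-differentially private, and as $m\to\infty$ it makes~\eqref{eqn:pram} asymptotic to $(4-\lambda/K)\,d/(n\lambda)$. This choice overwrites half of the sample on average. The distribution $\pi^*$ does much better when $m$ is slightly below $n\theta$.

\begin{corollary}\label{cor:optimal}
Let $\pi=\pi^*$ and $\sigma^2:=n\theta(1-\theta)$.
\begin{enumerate}
\item[(a)] If $m<n\theta$ and $g:=\sigma^2/(n\theta-m)$, then $m-\bar r\le g$ and $\Var(R)\le g+2g^2$.
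\item[(b)] Suppose that $\sigma\ge8$, put $\beta:=\sigma^{-2/3}$, and take the sample size $m^*:=\lfloor n\theta-\sigma^{4/3}\rfloor$. Then for every database,
\begin{equation}\label{eqn:upper}
E\|\what T-T\|^2\le\frac{(1+5\beta)K(1-\|T\|^2)+6\beta d}{n\lambda}\le(1+11\beta)\,\frac{K-1}{n(e^\epsilon-1)} .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) Let $\Delta:=n\theta-m$. For $1\le r\le m$,
\[
\frac{\pi^*_{r-1}}{\pi^*_r}=\frac{(1-\theta)r}{\theta(n-r+1)}\le\frac{(1-\theta)m}{\theta(n-m)}=1-\frac{\Delta}{\sigma^2+\theta\Delta}\le\frac g{1+g}.
\]
Thus $\Pr[m-R\ge j]\le(g/(1+g))^j$ for all $j\ge0$. So $m-R$ is stochastically dominated by a geometric variable with mean $g$ and second moment $g+2g^2$.

(b) Here $\beta\le1/4$, $\beta\sigma^2\le\Delta\le(\beta+\beta^3)\sigma^2$, $g\le\beta^2\sigma^2$ and $g^2\le\beta\sigma^2$. By part (a),
\[
n\theta-\bar r\le\tfrac43\beta\sigma^2,\qquad(m-\bar r)+\Var(R)\le\tfrac52\beta\sigma^2 .
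\]
Since $\sigma^2\le\min(n\theta,n(1-\theta))$, we get $\bar r\ge n\theta(1-\frac43\beta)\ge\frac23n\theta$ and $n-\bar r\le n(1-\theta)(1+\frac43\beta)$. Also $E[R(n-R)]\le\bar r(n-\bar r)$, and $n\ge4\sigma^2$ gives $n/(n-1)\le1+\beta/48$. By~\eqref{eqn:theta}, $(1-\theta)/(n\theta)=\sigma^2/(n\theta)^2=K/(n\lambda)$. Therefore
\[
\frac{E[R(n-R)]}{(n-1)\bar r^2}\le\frac K{n\lambda}\Big(1+\frac\beta{48}\Big)\frac{1+\frac43\beta}{1-\frac43\beta}\le(1+5\beta)\frac K{n\lambda},
\qquad
\frac{(m-\bar r)+\Var(R)}{\bar r^2}\le6\beta\frac K{n\lambda}.
\]
Substitute these bounds into~\eqref{eqn:mse}, and use that $1-\|T\|^2$ and $\|T-u\|^2$ are both at most $d/K$.
\end{IEEEproof}

Part (a) has a consequence for the released records themselves. If $m\le(1-\zeta)n\theta$ for some $\zeta\in(0,1)$, then \emph{at most $1/\zeta$ samples are overwritten on average, however large $m$ is}. Pure differential privacy is therefore compatible with releasing a constant fraction of the database with a bounded expected number of altered records.

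\subsection{Optimality among All Servers}\label{sec:converse}

We now show that the leading term of~\eqref{eqn:upper} cannot be improved. Let
\[
\tau:=\Big(\frac K{n\theta}\Big)^{1/5}.
\]

\begin{theorem}\label{thm:converse}
Every $\epsilon$-differentially private padded system has the following properties.
\begin{enumerate}
\item[(a)] If its estimator is unbiased, then $\calE\ge\dfrac{K-1}{n(e^\epsilon-1)}$.
\item[(b)] For any estimator, $\calE\ge\Big(1-\dfrac{41\tau}{1-\theta}\Big)\dfrac{K-1}{n(e^\epsilon-1)}$.
\item[(c)] For any estimator, $\calE_1\ge\Big(1-\dfrac1{2d}-\sqrt\theta-20\tau\Big)\sqrt{\dfrac{K-1}{n(e^\epsilon-1)}}$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first turns privacy into a bound on Fourier coefficients. The second deduces a bound on the Fisher information near $u$. The third converts Fisher information into a bound on the error in estimating the type.

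We begin with some notation. Both losses are convex, so we may assume that $\what T$ is a deterministic function of $\Omega$. The key reveals $m$, so we may also assume that $O$ includes $m$. Let the records be i.i.d.\ with distribution $p$. Given $I$, the sample $S$ is i.i.d.\ with distribution $p$, and $C$ is uniform and independent of $S$. Hence the distribution of $(C,O)$ does not depend on $p$. Moreover, given $O=o$, the sample is still i.i.d.\ with distribution $p$ and independent of $C$, and $V=C-S$.

Fix an output $o$ of positive probability, and let $\mu$ be the distribution of $C$ given $O=o$. For real functions $f_1,\ldots,f_m$ on $G$, define the multilinear form
\[
\Lambda(f_1,\ldots,f_m):=\sum_{c\in G^m}\mu(c)\prod_{i=1}^mKf_i(c_i)=\sum_\chi\what\mu(\chi)\prod_{i=1}^m\overline{\what f_i(\chi_i)} .
\]
Writing $p_v$ for the tuple of translates $(p(\cdot-v_i))_{i\le m}$, the distribution of the view is
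\begin{equation}\label{eqn:view}
P_p(o,v)=\Pr[O=o]\,K^{-m}\Lambda(p_v).
\end{equation}

\begin{lemma}\label{lem:fourier}
For every such $o$ and every $t\in[0,1]$, we have $\sum_\chi|\what\mu(\chi)|^2t^{|\chi|}\le e^{tdn\theta}$.
\end{lemma}

\begin{IEEEproof}
Fix a view and all records but one. Let $\phi(a)$ be the probability of that view when the remaining record equals $a$. Privacy gives $\phi(a)\ge e^{-\epsilon}\phi(0)$ for all $a$, so
\[
\phi(0)\le\frac{Ke^\epsilon}{e^\epsilon+d}\,\langle u,\phi\rangle=(1+d\theta)\langle u,\phi\rangle .
\]
For $p:=(1-t)u+t\delta_0$ this yields $\langle p,\phi\rangle\le(1+td\theta)\langle u,\phi\rangle$. Changing the distributions of the $n$ records from $u$ to $p$ one at a time gives $P_p\le(1+td\theta)^nP_u$. By~\eqref{eqn:view}, $\Lambda(p_v)\le e^{tdn\theta}$ for \emph{every} key $v$. All nontrivial Fourier coefficients of $p$ equal $t$, so $\Lambda(p_v)=\sum_\chi\what\mu(\chi)t^{|\chi|}\overline{\chi(v)}$. Averaging over $v\sim\mu$ proves the lemma.
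\end{IEEEproof}

From now on $p$ is strictly positive, and gradients in $p$ are taken within the affine space $u+H$. Put $\xi(a):=\nabla\ln p(a)=(\delta_a-u)/p(a)$, which has mean zero under $p$. The score of the view, and the trace of its Fisher information, are
\begin{equation}\label{eqn:score}
s:=\nabla\ln P_p(\Omega)=E_p\Big[\sum_{k=1}^n\xi(Z_k)\Bigm|\Omega\Big]=E_p\Big[\sum_{i=1}^m\xi(S_i)\Bigm|\Omega\Big],\qquad J(p):=E_p\|s\|^2 .
\end{equation}
We will repeatedly use the following calculation for one position. Suppose that $C_i\sim\nu$ and $S_i\sim p$ are independent and $V_i=C_i-S_i$. Then $E[\xi(S_i)\mid V_i=v]=(\nu(v+\cdot)-u)/\Pr[V_i=v]$, and $\Pr[V_i=v]\ge\min_ap(a)$. Hence
\begin{equation}\label{eqn:single}
E\big\|E[\xi(S_i)\mid V_i]\big\|^2\le\frac{K\|\nu-u\|^2}{\min_ap(a)} .
\end{equation}

At $p=u$ the positions contribute independently to the score. At other points they interact through $\mu$, which is arbitrary. The next lemma controls this interaction.

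\begin{lemma}\label{lem:fisher}
We have $J(u)\le Kdn\theta$. Furthermore, if $\tau\le1/20$ and
\begin{equation}\label{eqn:near}
|Kp(a)-1|\le\tau^2\ \text{ for all }a,\qquad|\what p(\chi)|^2\le\tau^4/K\ \text{ for all nontrivial }\chi,
\end{equation}
then $J(p)\le(1+10\tau)Kdn\theta$.
\end{lemma}

\begin{IEEEproof}
It suffices to prove both bounds for $J_o(p):=E_p[\|s\|^2\mid O=o]$, so we condition on $O=o$ throughout.

At $p=u$, the key $V$ is uniform and independent of $C$. Thus $s=K\sum_i(\mu_i(V_i+\cdot)-u)$, where $\mu_i$ is the $i$-th marginal of $\mu$. The terms are independent with mean zero. By Parseval's identity,
\[
J_o(u)=K^2\sum_i\|\mu_i-u\|^2=K\sum_{|\chi|=1}|\what\mu(\chi)|^2 .
\]
The two sides of Lemma~\ref{lem:fourier} agree at $t=0$. Comparing their derivatives there gives $J_o(u)\le Kdn\theta$.

Now let $p$ satisfy~\eqref{eqn:near}, and define the distribution $q:=u+(p-u)/\tau$. Then
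\begin{equation}\label{eqn:q}
p=\tau q+(1-\tau)u,\qquad|Kq(a)-1|\le\tau,\qquad|\what q(\chi)|^2\le\tau^2/K\ \text{ for nontrivial }\chi .
\end{equation}
Introduce auxiliary observations $W_i:=C_i-S_i'$, where the $S_i'$ are i.i.d.\ with distribution $q$ and independent of $(C,S)$. By~\eqref{eqn:q}, the channel from $C_i$ to $V_i$ can be simulated from $W_i$: output $W_i$ with probability $\tau$, and a fresh uniform symbol otherwise. Let $\nu_i$ be the conditional distribution of $C_i$ given $(W_j)_{j\ne i}$, and put
\[
e_i:=\nu_i-u,\qquad\Gamma(W):=K\sum_{i=1}^m\|e_i\|^2 .
\]

\emph{Step 1: Bounding $J_o(p)$ in terms of $E\,\Gamma(W)$.}
We replace the $W_i$ by the $V_i$ one position at a time. Let
\[
\Xi_i:=\sum_{j\le i}\xi(S_j),\qquad A_i:=E\big\|E[\Xi_i\mid V_1,\ldots,V_i,W_{i+1},\ldots,W_m]\big\|^2 ,
\]
so that $A_0=0$ and $A_m=J_o(p)$. Fix $i$, write $F:=(V_1,\ldots,V_{i-1},W_{i+1},\ldots,W_m)$, and define
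\[
y:=E[\Xi_{i-1}\mid F,V_i]-E[\Xi_{i-1}\mid F],\qquad
y':=E[\Xi_{i-1}\mid F,W_i]-E[\Xi_{i-1}\mid F],\qquad
b:=E[\xi(S_i)\mid F,V_i].
\]
All three have conditional mean zero given $F$; for $b$ this holds because $S_i$ is independent of $F$. Consequently,
\[
A_i-A_{i-1}=E\|y+b\|^2-E\|y'\|^2 .
\]
The pair $(S_i,S_i')$ is independent of $(\Xi_{i-1},F,C_i)$. So $E\|y\|^2$ is unchanged if $V_i$ is replaced by its simulation from $W_i$. If we also condition on the coin used in the simulation, then $y$ becomes $y'$ with probability $\tau$ and $0$ otherwise. Jensen's inequality gives $E\|y\|^2\le\tau E\|y'\|^2$. Since $\|y+b\|^2\le\|y\|^2/\tau+\|b\|^2/(1-\tau)$, we obtain
\[
A_i-A_{i-1}\le\frac{E\|b\|^2}{1-\tau}.
\]
Let $\nu$ be the conditional distribution of $C_i$ given $F$. Applying~\eqref{eqn:single} conditionally on $F$ gives $E\|b\|^2\le K^2E\|\nu-u\|^2/(1-\tau^2)$. The observations $F$ can be simulated from $(W_j)_{j\ne i}$, with the correct joint distribution with $C_i$. So $E\|\nu-u\|^2\le E\|e_i\|^2$, again by Jensen's inequality. Summing over $i$,
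\begin{equation}\label{eqn:step1}
J_o(p)\le\frac{K\,E\,\Gamma(W)}{(1-\tau)(1-\tau^2)} .
\end{equation}

\emph{Step 2: A pointwise bound on $\Gamma$.}
Set $t:=\tau/K$. Fix a value $w$ of $W$, which also fixes $e=(e_1,\ldots,e_m)$. We estimate $\Lambda(q_w+te)$ from both sides. By Bayes' rule,
\[
\frac{\Lambda(q_w+te)}{\Lambda(q_w)}=E\Big[\prod_i(1+x_i)\Bigm|W=w\Big],\qquad x_i:=\frac{t\,e_i(C_i)}{q(C_i-w_i)}\ge-\frac t{1-\tau}\ge-\frac12 .
\]
Given $W=w$, the variable $C_i$ takes the value $a$ with probability $\nu_i(a)q(a-w_i)/z_i$, where the normalizer satisfies $|Kz_i-1|\le\tau$. Since $\langle\nu_i,e_i\rangle=\|e_i\|^2$ and $\nu_i\le1$,
\[
E[x_i\mid W=w]=\frac{t\|e_i\|^2}{z_i}\ge\frac{tK\|e_i\|^2}{1+\tau},\qquad
E[x_i^2\mid W=w]\le\frac{t^2K^2\|e_i\|^2}{(1-\tau)^2}=\frac{\tau\,tK\|e_i\|^2}{(1-\tau)^2}.
\]
We now use Jensen's inequality, the bound $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\tau\le1/20$, to get
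\begin{equation}\label{eqn:below}
\ln\Lambda(q_w+te)\ge\ln\Lambda(q_w)+(1-2.15\tau)\,t\,\Gamma(w).
\end{equation}

For the other side, let $U_1,\ldots,U_m$ be independent and uniform on $G$, and define
\[
f_i:=q(\cdot-w_i)+\sqrt t\,(\delta_{U_i}-u),\qquad L_i:=1+\sqrt t\,Ke_i(U_i),\qquad M(w):=E_U\big[\Lambda(f_1,\ldots,f_m)^2\big].
\]
Because $e_i\in H$, we have $E_U[L_if_i]=q(\cdot-w_i)+te_i$ and $E_UL_i^2=1+tK\|e_i\|^2$. By multilinearity and independence, $\Lambda(q_w+te)=E_U[\Lambda(f_1,\ldots,f_m)\prod_iL_i]$. The Cauchy--Schwarz inequality then gives $\Lambda(q_w+te)^2\le M(w)e^{t\Gamma(w)}$. Combining this with~\eqref{eqn:below},
\begin{equation}\label{eqn:step2}
(1-4.3\tau)\,t\,\Gamma(w)\le\ln\frac{M(w)}{\Lambda(q_w)}-\ln\Lambda(q_w).
\end{equation}

\emph{Step 3: Averaging.}
We have $\Pr[W=w]=K^{-m}\Lambda(q_w)$. Thus $E\ln\Lambda(q_W)$ is a relative entropy and is nonnegative. Applying Jensen's inequality to the other term of~\eqref{eqn:step2} gives
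\[
(1-4.3\tau)\,t\,E\,\Gamma(W)\le\ln\Big(K^{-m}\sum_wM(w)\Big).
\]
To evaluate the right side, let $w$ be uniform and independent of $U$. The $f_i$ are then independent. The trivial Fourier coefficient of $f_i$ is $1$, and the others are $\what f_i(\chi)=\what q(\chi)\chi(w_i)+\sqrt t\,\chi(U_i)$. These $K$ random variables are mutually orthogonal. By~\eqref{eqn:q}, the nontrivial ones satisfy $E|\what f_i(\chi)|^2=|\what q(\chi)|^2+t\le(1+\tau)t$. The Fourier expansion of $\Lambda$ and Lemma~\ref{lem:fourier} now give
\[
K^{-m}\sum_wM(w)\le\sum_\chi|\what\mu(\chi)|^2\big((1+\tau)t\big)^{|\chi|}\le e^{(1+\tau)tdn\theta}.
\]
Hence $E\,\Gamma(W)\le(1+\tau)dn\theta/(1-4.3\tau)$. Substituting into~\eqref{eqn:step1} and using $\tau\le1/20$,
\[
J_o(p)\le\frac{Kdn\theta}{(1-\tau)^2(1-4.3\tau)}\le\frac{Kdn\theta}{1-6.3\tau}\le(1+10\tau)Kdn\theta .
\]
\end{IEEEproof}

The last lemma is a van Trees inequality. It differs from the usual one because the target is the type of the database, and not the distribution that generated it.

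\begin{lemma}\label{lem:trees}
Let $\tau\le1/20$, and suppose that $J(p)\le jKdn$ for all $p$ satisfying~\eqref{eqn:near}. Then
\[
\calE\ge(1-\tau^2)^2\,\frac d{Kn}\cdot\frac{1-j}{j+30\tau\theta},\qquad
\calE_1\ge\sqrt{\frac d{Kn}}\left(\frac{1-1/(2d)}{\sqrt{j+30\tau\theta}}-1\right).
\]
\end{lemma}

\begin{IEEEproof}
\emph{The prior.} Let $(h_l)$ list the following vectors of $H$: the vector $K\tau^{-2}(\delta_a-u)$ for each $a\in G$, and the vectors $\sqrt{2K}\,\tau^{-2}\,\mathrm{Re}\,\chi$ and $\sqrt{2K}\,\tau^{-2}\,\mathrm{Im}\,\chi$ for each nontrivial $\chi$. Zero vectors are omitted. Then $\sum_l\|h_l\|^2=3K^2d/\tau^4$. Write $y_l:=\langle p-u,h_l\rangle$. Every point of the polytope $\{p\in u+H:|y_l|<1\text{ for all }l\}$ satisfies~\eqref{eqn:near}. On this polytope take the prior density
\[
\rho(p)\propto\prod_l\cos^2(\pi y_l/2),\qquad\text{and put}\qquad\alpha:=\nabla\ln\rho(p).
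\]
Both $\rho$ and $\nabla\rho$ vanish on the boundary, so integration by parts gives
\[
E\|\alpha\|^2=-E[\operatorname{div}\alpha]=\frac{\pi^2}2\sum_l\|h_l\|^2\,E\sec^2(\pi y_l/2).
\]
The density of $y_l$ on $(-1,1)$ is proportional to $\cos^2(\pi y/2)\phi(y)$, where $\phi$ is a marginal of the product of the other factors on the polytope. That product is log-concave and symmetric about $u$. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $\phi$ is even and nonincreasing in $|y|$. It follows that $\int_0^1\phi(y)\cos(\pi y)\,dy\ge0$, which is the same as $E\sec^2(\pi y_l/2)\le2$. By the definition of $\tau$,
\[
E\|\alpha\|^2\le3\pi^2K^2d/\tau^4\le30\tau\theta Kdn .
\]

Now draw $p\sim\rho$, and then draw the records i.i.d.\ from $p$. The worst-case errors are at least the corresponding averages. Let $f:=\sum_k\xi(Z_k)$, so that $s=E[f\mid p,\Omega]$ by~\eqref{eqn:score}. We have $E[f\mid p]=0$ and $E[\|f\|^2\mid p]=n(d/K)\sum_a1/p(a)\ge Kdn$. The vectors $\alpha+s$ and $f-s$ are uncorrelated, and their second moments satisfy
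\begin{equation}\label{eqn:AB}
A:=E\|\alpha+s\|^2\le(j+30\tau\theta)Kdn,\qquad B:=E\|f-s\|^2\ge(1-j)Kdn,\qquad A+B\ge Kdn .
\end{equation}

\emph{Squared error.} We may assume that $j<1$. The integral of $\nabla(\rho(p)\prod_kp(z_k))$ vanishes for each $z^n$, so $E[\alpha+f\mid Z^n,\Omega]=0$. Hence
\[
E\langle\what T,\alpha+s\rangle=E\langle\what T,\alpha+f\rangle=0,\qquad E\langle T,\alpha+f\rangle=0 .
\]
Let $\kappa:=A/(A+B)$ and
\[
\psi:=(\alpha+s)-\kappa(\alpha+f)=(1-\kappa)(\alpha+s)-\kappa(f-s).
\]
Then $E\|\psi\|^2=AB/(A+B)$, and the preceding identities give $E\langle\what T-T,\psi\rangle=E\langle T,f-s\rangle$.

Let $\Sigma_p:=\mathrm{diag}(p)-pp^{\top}$. Since $\Sigma_p\xi(a)=\delta_a-p$, we have $T=p+\Sigma_pf/n$. For $h\in H$,
\[
\langle h,\Sigma_ph\rangle=\min_{x\in\mathbb R}\sum_ap(a)(h(a)-x)^2\ge\frac{1-\tau^2}K\|h\|^2 .
\]
As $E[f-s\mid p,\Omega]=0$, we conclude that
\[
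E\langle\what T-T,\psi\rangle=\frac1nE\langle f-s,\Sigma_p(f-s)\rangle\ge\frac{(1-\tau^2)B}{Kn}.
\]
By the Cauchy--Schwarz inequality, $E\|\what T-T\|^2\ge(1-\tau^2)^2B(A+B)/(K^2n^2A)$. The first claim follows from~\eqref{eqn:AB}.

\emph{Unsquared error.} Projecting onto $u+H$ does not increase the error, so assume that $\what T\in u+H$. For $\zeta>0$ and $h\in H$, let $r(h):=(\|h\|^2+\zeta)^{1/2}$ and $\Phi(h):=h/\sqrt{r(h)}$. Then $\|\Phi\|^2\le r$ and $\operatorname{div}\Phi\ge(d-\frac12)r^{-1/2}$. Evaluate these functions at $h=\what T-p$. Jensen's inequality, integration by parts in $p$, and the Cauchy--Schwarz inequality give, in that order,
\[
(d-\tfrac12)(Er)^{-1/2}\le E\operatorname{div}\Phi=E\langle\Phi,\alpha+s\rangle\le(A\,Er)^{1/2}.
\]
Letting $\zeta\to0$ gives $E\|\what T-p\|\ge(d-\frac12)/\sqrt A$. Also $E\|T-p\|^2=E(1-\|p\|^2)/n\le d/(Kn)$. The second claim follows from the triangle inequality and~\eqref{eqn:AB}.
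\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
(a) Let the records be i.i.d.\ uniform. Then $f:=\sum_k\xi(Z_k)=Kn(T-u)$ and $E\|T-u\|^2=d/(Kn)$. By~\eqref{eqn:score} and unbiasedness,
\[
E\langle\what T-u,s\rangle=E\langle\what T-u,f\rangle=E\langle T-u,f\rangle=d .
\]
So $E\|\what T-u\|^2\ge d^2/J(u)\ge d/(Kn\theta)$ by Lemma~\ref{lem:fisher}. As in~\cite{Pan}, unbiasedness lets us subtract the variance of the type:
\[
E\|\what T-T\|^2=E\|\what T-u\|^2-E\|T-u\|^2\ge\frac d{Kn}\Big(\frac1\theta-1\Big)=\frac d{n\lambda}.
\]

(b), (c) Both statements are trivial if $\tau>1/20$. Otherwise, Lemma~\ref{lem:fisher} allows us to apply Lemma~\ref{lem:trees} with $j=(1+10\tau)\theta$. Whenever the bound claimed in (b) is positive, we obtain from~\eqref{eqn:theta} that
\[
\calE\ge\frac d{n\lambda}\cdot\frac{(1-\tau^2)^2}{1+40\tau}\Big(1-\frac{10\tau\theta}{1-\theta}\Big)\ge\frac d{n\lambda}\Big(1-41\tau-\frac{10\tau\theta}{1-\theta}\Big)\ge\frac d{n\lambda}\Big(1-\frac{41\tau}{1-\theta}\Big).
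\]
Similarly,
\[
\calE_1\ge\sqrt{\frac d{Kn\theta}}\left(\frac{1-1/(2d)}{\sqrt{1+40\tau}}-\sqrt\theta\right).
\]
This implies (c), because $(1+40\tau)^{-1/2}\ge1-20\tau$ and $K\theta\le\lambda$.
\end{IEEEproof}

If $\lambda\le K$, then $\lambda/(2K)\le\theta\le1/2$. The condition $n\lambda/K^2\to\infty$ then forces $\tau\to0$ and $\sigma\to\infty$. Theorem~\ref{thm:privacy}, Corollary~\ref{cor:optimal} and Theorem~\ref{thm:converse} therefore combine as follows.

\begin{corollary}\label{cor:minimax}
Let $n$, $K$ and $\epsilon$ vary so that $\lambda\le K$ and $n\lambda/K^2\to\infty$. Over all $\epsilon$-differentially private padded systems,
\[
\inf\calE=(1+o(1))\,\frac{K-1}{n(e^\epsilon-1)} .
\]
If in addition $K\to\infty$ and $\lambda/K\to0$, then $\inf\calE_1=(1+o(1))\sqrt{(K-1)/(n(e^\epsilon-1))}$. The proposed system with parameters $m^*$ and $\pi^*$ attains both values.
\end{corollary}

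\subsection{The Cost of Independent Perturbation}\label{sec:memoryless}

It remains to show that the gain could not have been obtained by replacing PRAM with a better channel. Call a padded system \emph{memoryless} if it uses uniform sampling and the server passes each $C_i$ independently through one channel $Q$, with any finite output alphabet.

\begin{theorem}\label{thm:memoryless}
Let $\lambda\le K$ and $n\lambda/K^2\to\infty$. Over all $\epsilon$-differentially private memoryless systems,
\[
\inf\calE=(1+o(1))\Big(4-\frac\lambda K\Big)\frac{K-1}{n(e^\epsilon-1)} .
\]
\end{theorem}

\begin{IEEEproof}
PRAM achieves this value, as noted after~\eqref{eqn:pram}. For the lower bound, compare the databases $(a,\ldots,a)$ and $(b,a,\ldots,a)$ on views with $V=0$. Suppose that $Q(o|b)>0$, and choose $o'$ with $Q(o'|a)>0$. The output $(o,o',\ldots,o')$ is possible under the second database, so privacy forces $Q(o|a)>0$. The likelihood ratio of the output $(o,\ldots,o)$ is then $1+(m/n)(Q(o|b)/Q(o|a)-1)$. Hence
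\[
Q(o|b)/Q(o|a)-1\le n\lambda/m\qquad\text{for all }a,b .
\]
Given $O$, the $C_i$ are independent, with distributions $\mu_i\propto Q(O_i|\cdot)$. Let $l$ and $h$ be the smallest and largest values of $K\mu_i$, and suppose that $l<h$. These values average to $1$, so $h+dl\le K$, which is equivalent to $(h-1)/(h-l)\le d/K$. Averaging the inequality $(h-K\mu_i(a))(K\mu_i(a)-l)\ge0$ over $a$ gives
\[
K\|\mu_i-u\|^2\le(h-1)(1-l)=\Big(\frac hl-1\Big)\,l(1-l)\,\frac{h-1}{h-l}\le\frac{n\lambda}m\cdot\frac d{4K}.
\]
The resulting bound is trivially true when $l=h$. Given $O$, the score is a sum of $m$ independent terms of mean zero, each bounded by~\eqref{eqn:single}. So $J(p)\le n\lambda d/(4(1-\tau^2))$ for all $p$ satisfying~\eqref{eqn:near}. Apply Lemma~\ref{lem:trees} with $j=\lambda/(4K(1-\tau^2))$. Since $\theta\le\lambda/K\le1$ and $\tau\to0$, it gives $\calE\ge(1-o(1))\frac d{Kn}(4K/\lambda-1)$, as required.
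\end{IEEEproof}

\section{Numerical Results}\label{sec:numerical}

To see how much of the gain is present at realistic sizes, we evaluate our formulas at the parameters of the census experiment in~\cite{LWR}, namely $n=45222$ and $K=24$. The results are in Table~\ref{tab:numbers}. They are values of proved bounds, and no simulation is involved. For the proposed system we use the following consequence of~\eqref{eqn:mse} and Corollary~\ref{cor:optimal}(a), in which $r_0:=m^*-g$:
\begin{equation}\label{eqn:numeric}
\calE\le\frac d{Kr_0^2}\left[\max\Big\{\frac{r_0(n-r_0)}{n-1},\;g+2g^2\Big\}+g\right].
\end{equation}

\begin{table}[h]
\centering
\caption{Error bounds and sample sizes for $n=45222$ and $K=24$}
\label{tab:numbers}
\begin{tabular}{lccc}
\hline
 & $\epsilon=0.1$ & $\epsilon=0.5$ & $\epsilon=1$\\
\hline
Bound~\eqref{eqn:old} of~\cite{LWR} on $\calE_1$ & 0.764 & 0.308 & 0.189\\
$\sqrt{\calE}$ for PRAM with $\gamma=K+1$, from~\eqref{eqn:pram} & 0.1391 & 0.0558 & 0.0341\\
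$\sqrt{\calE}$ for the proposed system, from~\eqref{eqn:numeric} & 0.0794 & 0.0298 & 0.0180\\
Lower bound on $\sqrt{\calE}$ for unbiased estimators & 0.0695 & 0.0280 & 0.0172\\
\hline
Sample size, PRAM & 198 & 1222 & 3237\\
Sample size, proposed system & 163 & 1079 & 2821\\
Mean number overwritten, PRAM & 99 & 611 & 1618.5\\
Mean number overwritten, proposed system (at most) & 5.8 & 10.5 & 14.1\\
\hline
\end{tabular}
\end{table}

At $\epsilon=1$, the root mean squared error of the proposed system is within $5\%$ of the limit for all unbiased padded systems. At $\epsilon=0.1$ it is within $15\%$. In all three cases it uses fewer samples than PRAM, and hence shorter keys and messages. The difference in the fidelity of the released records is larger still: at $\epsilon=1$, about $0.5\%$ of them or fewer are overwritten on average, compared with $50\%$.

\section{Discussion}\label{sec:discussion}

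We close by collecting the results and commenting on their use.

\subsection{Summary of Results}

When sampled records are encrypted with one-time pads and processed by an untrusted server, the best worst-case mean squared error under $\epsilon$-differential privacy is asymptotically $(K-1)/(n(e^\epsilon-1))$. By~\eqref{eqn:theta}, this is the error of an unperturbed sample containing a fraction $\theta$ of the database. A server that overwrites a small but secret number of samples attains it. Independent perturbation loses a factor between three and four when $e^\epsilon-1\le K$.

The optimality statement concerns pure differential privacy and padded systems. It does not cover approximate privacy or richer encodings by the curators, for which smaller errors are possible. For the unsquared error $\calE_1$, we have determined the constant only as $K\to\infty$ with $\lambda/K\to0$. For fixed $K$, the gap shown in Theorem~\ref{thm:converse}(c) remains.

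\subsection{Practical Considerations}

An existing implementation of~\cite{LWR} needs no new operation on the curators' side. The server draws one integer from~\eqref{eqn:pistar}, whose weights follow from the recursion $\pi^*_{r-1}/\pi^*_r=Kr/(\lambda(n-r+1))$, and then overwrites a few ciphertexts. The researcher needs only the public constant $\bar r$.

Two precautions are needed. First, the researcher must not learn the sampling locations, their order, the kept positions or the number $R$. In particular, the samples must be transmitted in random order, and not in database order. Second, pure privacy depends on the whole lower tail of $\pi^*$. The sampler must respect~\eqref{eqn:condition} down to $r=0$, so small probabilities should be handled with exact arithmetic and must not be rounded to zero.

\begin{thebibliography}{99}

\bibitem{LWR} B.-R. Lin, Y. Wang, and S. Rane, ``On the benefits of sampling in privacy preserving statistical analysis on distributed databases,'' arXiv:1304.4613, 2013.

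\bibitem{PRAM} J. Gouweleeuw, P. Kooiman, L. Willenborg, and P.-P. de Wolf, ``Post randomisation for statistical disclosure control: Theory and implementation,'' \emph{J. Official Statistics}, vol. 14, 1998.

\bibitem{Warner} S. L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol. 60, 1965.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{BBG} B. Balle, G. Barthe, and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{KBR} P. Kairouz, K. Bonawitz, and D. Ramage, ``Discrete distribution estimation under local privacy,'' in \emph{Proc. ICML}, 2016.

\bibitem{YB} M. Ye and A. Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

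\bibitem{Pan} M. Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523, 2026.

\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.

\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. FOCS}, 2021.

\bibitem{BC} V. Balcer and A. Cheu, ``Separating local \& shuffled differential privacy via histograms,'' arXiv:1911.06879, 2019.

\bibitem{MSE} T. Murakami, Y. Sei, and R. Eriguchi, ``Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy,'' arXiv:2504.07362, 2025.

\bibitem{GKM} B. Ghazi, R. Kumar, and P. Manurangsi, ``Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient,'' arXiv:2305.17634, 2023.

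\bibitem{Wang20} T. Wang, B. Ding, M. Xu, Z. Huang, C. Hong, J. Zhou, N. Li, and S. Jha, ``Improving utility and security of the shuffler-based differential privacy,'' arXiv:1908.11515, 2019.

\bibitem{JRR} Y. Zheng, S. R. Seeam, Y. Hu, R. Zhang, and Y. Zhang, ``Locally differentially private frequency estimation via joint randomized response,'' arXiv:2505.10349, 2025.

\bibitem{CN} A. Cheu and D. Nayak, ``Differentially private multi-sampling from distributions,'' arXiv:2412.10512, 2024.

\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.

\bibitem{BCO} L. P. Barnes, W.-N. Chen, and A. \"Ozg\"ur, ``Fisher information under local differential privacy,'' arXiv:2005.10783, 2020.

\bibitem{GT} F. Guerra and F. L. Toninelli, ``The thermodynamic limit in mean field spin glass models,'' \emph{Comm. Math. Phys.}, vol. 230, 2002.

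\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommunications}, vol. 19, 2008.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.

\end{thebibliography}

\end{document}
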